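# Scale-Invariant Aggregation: No Fixed Depth Replaces Logarithmic Attention Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaRoPE gives every attention head its own rotation frequencies and an inverse temperature that grows like $(\ln L)^\gamma$. One of its motivating tasks is scale-invariant aggregation, in which token $i$ of $n$ receives weight proportional to $p(i/n)$. We ask which exponents allow a single network to perform this task at all long context lengths, and show that the threshold is exactly $\gamma=1$. If the exponents are at most some $\gamma<1$, every bounded nonuniform profile has a positive error floor at every depth. The floor is independent of the width, the number of heads and the weights, and it holds for almost all frequencies, including all algebraic ones. At $\gamma=1$, four layers approximate every integrable profile to any accuracy, with one temperature shared by all heads.

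## 1 Introduction

Long-context Transformers commonly combine Rotary Position Embedding (RoPE; Su et al., 2021) with a length-dependent attention temperature. AdaRoPE (Wang et al., 2026) learns both for each head. Its analysis distinguishes retrieval heads, whose attention must stay concentrated, from aggregation heads, whose attention follows a fixed profile $p(i/n)$ as the length $n$ grows. Theorem 3 of that paper shows that a head which follows such a profile has effective length $\Theta(n)$.

That theorem assumes the profile can be followed. With fixed weights this is not evident, because RoPE sees the lag $n-i$ while the profile depends on the ratio $i/n$. We therefore ask: **which temperature exponents let one network compute a scale-invariant average at all long lengths?** Two effects make the question delicate.

First, the temperature itself carries positional information. Between positions $i$ and $2i$ it changes by a relative amount of order $1/\ln i$, so it acts as a slow clock.

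Second, depth amplifies this clock. Each layer can multiply a perturbation by $(\ln i)^\gamma$, so a sensitivity bound says nothing about $D$ layers once $D\gamma\ge1$. Wang et al. report exponents near $0.1$ in most layers of 24-layer models, which is already in this range.

One might expect the exponents of successive layers to add up. We show that only the largest exponent determines the threshold. Our contributions are:

- **Necessity of logarithmic scaling.** Below exponent one, a fixed depth reaches arbitrary accuracy only for profiles that are polynomials in $\ln x$. Stacked uniform attention already computes these, and the only bounded ones are constants (Theorem 1).
- **Sufficiency of logarithmic scaling.** With inverse temperature $\ln(1+i)$ in every head, four layers reach arbitrary accuracy for every profile (Theorem 2).
- **A normal form for deep scaled attention.** On a family of self-similar inputs, all hidden states are approximately piecewise polynomial with slowly moving pieces, however large the product of the inverse temperatures is (Proposition 1).

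## 2 Preliminaries and Related Work

### 2.1 AdaRoPE

A head with frequencies $\theta=(\theta_f)$ uses the block-diagonal matrix $R_t$ whose $f$-th block rotates by $t\theta_f$. Its logit between positions $i\ge j$ is $\lambda(i)\,q_i^{\mathsf T}R_{j-i}k_j$, where

$$
\lambda(i)=\frac1\tau\left[\ln\left(1+\frac{\max\{i,L_{\rm ref}\}}{L_{\rm ref}}\right)\right]^{\gamma^{(h)}}. \tag{1}
$$

We evaluate the schedule at the number of tokens visible to the query, as in decoding with a KV cache.

### 2.2 Attention Scaling

Hahn (2020) showed that bounded logits limit the influence of a single token. Chiang and Cholak (2022) counteracted this by multiplying logits by $\log n$, and related rules appear in Bai et al. (2023) and Nakanishi (2025). Chen et al. (2025), Bruno et al. (2026) and Hayase and Karakida (2026) locate the temperatures at which an attention row concentrates. The Gaussian analysis of Wang et al. has the same aim and produces the scale $\sqrt{\ln L}$.

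Those thresholds depend on the configuration of the scores. Ours concerns the functions computed by a whole network with arbitrary weights, on a task where no single token matters.

## 3 The Critical Exponent

This section outlines both results. Appendix C states them and Appendix D proves them.

### 3.1 Necessity of Logarithmic Scaling

We build inputs from tiles $(t,gt]$, nested so that every large tile contains the same proportion of each kind of small tile. If a key's features depended only on its place in its tile, attention could not tell different arrangements of large tiles apart.

The temperature adds a dependence on $\ln t$. We show that this dependence is slow once we use coordinates that move with the sharp transitions of the features. When $\gamma<1$, a head then reads only boundedly many moments of $\ln t$ to the precision that later layers can use. Sufficiently deep nesting equalizes those moments, while a bounded nonuniform profile still distinguishes two arrangements.

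### 3.2 Sufficiency of Logarithmic Scaling

Our bound on the number of readable moments grows like $1/(1-\gamma)$, and at $\gamma=1$ no bound exists. For any $k$, two layers build a clock of size $(\ln i)^{-1/k}$. A third layer uses it to tilt uniform attention. The $k$-th finite difference across heads isolates a $k$-th logarithmic moment of the input, with amplitude $1/\ln n$. A fourth layer multiplies it by $\ln n$. These moments span a dense set of profiles.

## 4 Conclusion

Logarithmic scaling was introduced to keep attention on individual tokens. It is also the weakest schedule in the family (1) under which a fixed depth approximates all scale-invariant averages. The threshold is the same whether heads share a temperature or learn their own. Our results concern expressivity in exact arithmetic as the length tends to infinity. They give no useful estimate at practical lengths and do not address training.

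## A Additional Related Work

**Expressivity across lengths.** Yang et al. (2025) prove a depth hierarchy for length-independent Transformers, including RoPE models. Their hidden states have fixed precision, which removes the vanishing signals studied here. Furuya et al. (2024) prove universality over arbitrarily long contexts, with depth depending on the accuracy and with regularity assumptions in the causal case. Furuya et al. (2026) observe that a positional mechanism acting only on scores leaves a constant sequence constant. That obstruction does not apply to averages, whose value on a constant sequence is known.

**Borrowed ideas.** The pattern $ABBA$ versus $BAAB$ in Lemma 1 is the Prouhet–Thue–Morse pattern. Lemmas 4–6 use the standard derivative bounds behind Yomdin–Gromov parametrization and its o-minimal form (Pila and Wilkie, 2006), together with graded meshes. The kernels of iterated uniform attention are those of the classical Hölder means.

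## B Notation

**Networks.** The input is a start token followed by bits $v_2,\dots,v_n$, and we put $v_1=0$. The state $x_i^0$ is the embedding of token $i$. Each head of layer $\ell+1$ forms $q_i,k_i,u_i$ linearly from $x_i^\ell$. The layer computes

$$
o_i=\frac{\sum_{j\le i}e^{\lambda(i)q_i^{\mathsf T}R_{j-i}k_j}u_j}{\sum_{j\le i}e^{\lambda(i)q_i^{\mathsf T}R_{j-i}k_j}},
\qquad
x_i^{\ell+1}=\Phi_\ell\big(x_i^\ell,(o_i^{(h)})_h\big).
$$

Here $\Phi_\ell$ is a finite composition of $C^\infty$ maps between Euclidean spaces and ReLUs. This covers residual connections, GELU, SwiGLU and normalization with a positive stabilizer. Nonlinear preprocessing of queries, keys and values can be absorbed into the preceding map. The output is one coordinate of $x_n^D$. Since attention takes convex combinations, all states are bounded uniformly in the input.

**Frequencies.** We call $\theta$ *admissible* if, for every $c>0$, all but finitely many integer vectors $\kappa$ satisfy

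$$
\kappa\cdot\theta\in2\pi\mathbb Z\quad\text{or}\quad \operatorname{dist}(\kappa\cdot\theta,2\pi\mathbb Z)\ge e^{-c\|\kappa\|_1}.
$$

Almost every $\theta$ is admissible by Borel–Cantelli. Every algebraic $\theta$ is admissible by Liouville's inequality and Mahler's (1953) bound $|\pi-\alpha|\ge cH^{-C}$ for algebraic $\alpha$ of bounded degree and height $H$. This includes NoPE, standard and partial RoPE, and every floating-point frequency table.

## C Theoretical Analysis of the Scaling Exponent

**Problem Setup.** For a profile $p\in L^1(0,1)$, define

$$
T_n[p]=\sum_{i=1}^n v_i\int_{(i-1)/n}^{i/n}p(x)\,dx .
$$

For a Riemann integrable density, this differs from the target of Wang et al. by $o(1)$, uniformly in the input. The *error* of a network is

$$
\limsup_{n\to\infty}\ \max_{v}\ \big|\text{output}-T_n[p]\big|.
$$

Let $\mathrm{Err}(p;D,\gamma)$ be the infimum of the error over all networks with $D$ layers, admissible frequencies and exponents $\gamma^{(h)}\le\gamma$. Widths, numbers of heads and all other parameters are unrestricted.

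**Theorem 1 (Necessity of logarithmic scaling).** Let $\gamma<1$ and $p\in L^1(0,1)$.

1. If $p$ is not almost everywhere equal to a polynomial in $\ln x$, then $\mathrm{Err}(p;D,\gamma)>0$ for every $D$.
2. If $p$ is a polynomial in $\ln x$ of degree less than $D$, then $D$ layers of uniform attention have error zero.

The proof occupies Appendices D.1–D.4.

**Theorem 2 (Sufficiency of logarithmic scaling).** For every $p\in L^1(0,1)$, we have $\mathrm{Err}(p;4,1)=0$. The approximating networks use $\lambda(i)=\ln(1+i)$ in every head, a single nonzero frequency, and polynomial maps $\Phi_\ell$.

The proof is in Appendix D.5.

**Remark 1 (The dichotomy).** For a bounded nonconstant profile, such as $p(x)=x+\frac12$, some depth $D$ has $\mathrm{Err}(p;D,\gamma)=0$ if and only if $\gamma\ge1$. Below the threshold the floor depends on $D$, and the required depth diverges as the tolerated error tends to zero.

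**Remark 2 (Polynomial maps).** Since $\mathrm{SiLU}(a)b-\mathrm{SiLU}(-a)b=ab$, gated MLPs with enough hidden layers compute the maps in Theorem 2 exactly.

## D Proofs

### D.1 Balanced Tilings

An *alphabet* is a finite set of letters $a$ with ratios $g_a>1$, including two distinguished letters $A,B$ of equal ratio. An *$a$-tile* is an interval $(t,tg_a]$ labelled $a$.

**Lemma 1.** For every alphabet there are a new alphabet and, for each old letter $a$, a finite tiling of $(1,g_a]$ by new letters, such that:

1. Each new letter occupies a positive fraction of the length, and this fraction does not depend on $a$.
2. The tilings for the old $A$ and $B$ differ only in the labels of four tiles, whose left endpoints are in arithmetic progression. These labels are $ABBA$ and $BAAB$, respectively.

**Proof.** We first treat the old letters other than $B$.

**1. Frames.** A frame is an interval $(t,t\phi]$, with $\phi>1$ close to one. A block of $k$ consecutive frames starting at $(g_a-1)/(2(\phi^k-1))$ has length $(g_a-1)/2$. As $\phi\downarrow1$, these starting points become dense in $(1,(g_a+1)/2)$. Fix $\phi$ so that every $(1,g_a]$ contains such a block, with a nonempty gap on each side. The left endpoints of its frames sum to

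$$
T_a=\frac{g_a-1}{2(\phi-1)}.
$$

**2. Gaps.** Introduce a filler letter of ratio $z>1$, to be chosen close to one. Tile each gap with fillers followed by one tile $(t_x,t_xx]$, where $x\in[z,z^2)$. Give this last tile its own letter, also called $x$. As $z\downarrow1$, the point $t_x$ tends to the right endpoint $t_x^0$ of the gap.

**3. The interior of a frame.** Divide $(1,\phi]$ into one compartment for each gap and one extra compartment. Consider a letter $x$ whose gap belongs to $a$, and fix an interior point $u_x^0$ of its compartment. Choose an integer $h$ so large that

$$
Z=1+\frac{t_x^0}{T_ahu_x^0}
$$

keeps $[u_x^0,u_x^0Z]$ in the interior of the compartment. Put $m=\lfloor\ln Z/\ln z\rfloor$, and define $u_x$ by

$$
T_a\,u_x\,(z^m-1)(x^h-1)=t_x(x-1). \tag{2}
$$

Then $u_x\to u_x^0$ as $z\downarrow1$. Fix $z$ so that every slot $(u_x,u_xz^mx^h]$ lies in its compartment.

In the frames of $a$, fill this slot with $h$ tiles $x$ followed by $m$ fillers. In the frames of all other old letters, put the fillers first. In the extra compartment, place four small tiles of equal ratio, labelled $ABBA$, with left endpoints in arithmetic progression. Give each remaining interval of the frame its own letter.

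**4. Balance.** For $a'\ne a$, the letter $x$ has total length $T_{a'}u_xz^m(x^h-1)$. For $a$, it has length $T_au_x(x^h-1)+t_x(x-1)$, which equals $T_au_xz^m(x^h-1)$ by (2). Thus its fraction is the same for all old letters.

Every other letter except the filler occupies the same places in every frame, so it is also balanced. The filler is balanced by subtraction.

Finally, obtain the tiling for $B$ from that for $A$ by changing $ABBA$ to $BAAB$ in one frame. The arithmetic progression keeps both total lengths unchanged. ∎

Start from the alphabet $\{A,B\}$ with ratio $g$ and apply Lemma 1 repeatedly, $H$ times. We call the result a *hierarchy*, with levels $H,H-1,\dots,0$. Any tiling of $(0,\infty)$ at level $H$ refines to all lower levels. It defines a *tiled input*: $v(x)=1$ on level-zero $B$-tiles, $v(x)=0$ elsewhere, and $v_i=v(i)$ for $i\ge2$.

**Lemma 2.** Let $b$ be a level-$m$ letter and $0\le j<H-m$. There is a constant $c_{b,j}$ such that, in every tiled input and at every endpoint $t$ of a level-$(m+j+1)$ tile,

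$$
\sum_{b\text{-tiles }(t',t'g_b]\subset(0,t]}\frac{t'}t\ln^j\frac{t'}t=c_{b,j}.
$$

Moreover, $c_{b,0}>0$.

**Proof.** By Lemma 1, the left endpoints $\rho$ of the $b$-tiles in the refinement of a level-$(m+1)$ letter $a$ sum to $c_b(g_a-1)$, where $c_b>0$ does not depend on $a$. An $a$-tile starting at $te^\xi$ contributes $e^\xi\sum_\rho\rho(\xi+\ln\rho)^j$. Subtract

$$
c_be^\xi\int_1^{g_a}(\xi+\ln\rho)^j\,d\rho .
$$

The remainder is $e^\xi$ times a polynomial in $\xi$ of degree less than $j$, with coefficients determined by $a$. The subtracted terms sum to $c_b\int_0^1\ln^jx\,dx$. For $j=0$ the remainders vanish. Otherwise they sum to a fixed combination of lower moments at level $m+1$, which are constant by induction on $j$. ∎

For $0<t<1/g$, let $\Delta(t)$ be the change in $\int_0^1pv$ when the top-level tile $(t,tg]$ is relabelled from $A$ to $B$.

**Lemma 3.** If $p\in L^1(0,1)$ is not a polynomial in $\ln x$, then for every $H$ some hierarchy of height $H$ has $\Delta\not\equiv0$.

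**Proof.** Let $\Delta_m$ be the corresponding change at level $m$, and put $P(x)=xp(x)$. Then $\Delta_0(t)=\int_1^{g_B}P(t\rho)\,d\rho/\rho$, where $B$ is the level-zero letter. By Lemma 1,

$$
\Delta_{m+1}(t)=\Delta_m(t\rho_1)-\Delta_m(t\rho_2)-\Delta_m(t\rho_3)+\Delta_m(t\rho_4).
$$

If the progression has step $\delta$, the right side equals, in the sense of distributions,

$$
\int_0^\delta\!\int_0^{2\delta}t^2\Delta_m''\big(t(\rho_1+r+r')\big)\,dr'\,dr .
$$

The operator $\mathcal L=x^2\,d^2/dx^2$ commutes with dilations. Hence $\Delta(t)=\int(\mathcal L^HP)(t\rho)\,\nu(d\rho)$ for a nonzero finite positive measure $\nu$ on $[1,g]$.

Suppose $\Delta\equiv0$ for every hierarchy. Normalizing $\nu$ and letting $g\downarrow1$ gives $\mathcal L^HP=0$ on $(0,1)$. In the variable $\ln x$, this equation has constant coefficients and characteristic roots $0$ and $1$. Thus $p=x^{-1}Q_0(\ln x)+Q_1(\ln x)$ for polynomials $Q_0,Q_1$. Integrability forces $Q_0=0$, a contradiction. ∎

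### D.2 Polynomial Approximation of Definable Families

*Definable* refers to the real field with the exponential and the restricted analytic functions. This structure is o-minimal (van den Dries and Miller, 1994). A definable family is a definable function with finitely many additional real parameters. Definability is preserved by arithmetic, composition, comparisons and suprema.

We use the $C^r$ monotonicity theorem with uniform finiteness (van den Dries, 1998, Chapters 3 and 7) in the following form.

**Fact 1.** Fix $r$ and a definable family of functions on $[0,1]$. There are boundedly many *breakpoints*, including $0$ and $1$ and depending definably on the parameters, between which each member is $C^r$ and has a monotone $r$-th derivative of constant sign.

In this subsection, constants depend only on the family and on $r$ or $\eta$, and $\varepsilon$ is small.

For $\varepsilon\le\varepsilon'\le1/4$, a *graded mesh* divides $[\varepsilon',1-\varepsilon']$ into $O(\varepsilon^{-1/r}\ln(1/\varepsilon))$ cells. The length of each cell is comparable to $\varepsilon^{1/r}$ times its distance from $\{0,1\}$.

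**Lemma 4.** Consider a definable family of functions $[0,1]\to[-1,1]$.

1. A member satisfies $|f^{(r)}(y)|\le Cd(y)^{-r}$, where $d(y)$ is the distance to its breakpoints.
2. For any $N$ members, there is an interval of length at least $\varepsilon^{1/r}/(CN)$ on which each is within $\varepsilon$ of a polynomial of degree less than $r$.

**Proof.** On one side of $y$, over a length $d(y)$, the derivative $f^{(r)}$ has constant sign and modulus at least $|f^{(r)}(y)|$. An $r$-th difference there with step $d(y)/(2r)$ has modulus at most $2^r$. This proves (1). For (2), choose a point at distance at least $1/(CN)$ from all breakpoints and apply Taylor's theorem. ∎

In particular, rescale a graded mesh to an interval between breakpoints. Interpolation at $r$ equally spaced nodes then has error $O(\varepsilon)$ on every cell.

**Lemma 5.** Fix $\eta>0$ and a uniformly bounded definable family $f(w,y)$ with $y\in[0,1]^d$. Uniformly in $w$, each integral $\int f(w,y)\,dy$ is within $O(\varepsilon)$ of a sum of $O(\varepsilon^{-\eta})$ functions of $w$. The summands belong to one uniformly bounded definable family that does not depend on $\varepsilon$.

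**Proof.** For $d=1$, let $b_j(w)$ be the ordered breakpoints. Integrate the interpolants on graded meshes with $\varepsilon'=\varepsilon$. The omitted ends contribute $O(\varepsilon)$. The result is a sum of terms

$$
c\,(b_{j+1}-b_j)\,f\big(w,b_j+\xi(b_{j+1}-b_j)\big),
$$

with constants $c,\xi$ and $\sum|c|=O(1)$. Treat $c,\xi$ as new parameters. For general $d$, repeat this on each term, one coordinate at a time, with $r>d/\eta$. ∎

A *chart* over an interval $I$ is a map

$$
(y,s)\mapsto(\alpha(s)+yw(s),s),\qquad (y,s)\in(0,1]\times I,
$$

where $\alpha$ and the *width* $w>0$ are polynomials. We identify a chart with its image. A function is *polynomial on a chart* if it is polynomial in $(y,s)$. A composition of charts is a chart.

**Lemma 6.** Fix $\eta>0$ and a definable family of functions $[0,1]^2\to[-1,1]$. Given $N$ members, put $M=CN^5\varepsilon^{-\eta}$. There are an interval $I$ of length at least $1/M$ and at most $M$ disjoint charts in $[0,1]\times I$ such that:

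1. They cover all but $O(N\varepsilon)$ of every fibre $[0,1]\times\{s\}$ with $s\in I$.
2. Each width is at least $\varepsilon^2/C$ and varies by a factor of at most two.
3. On each chart, each member is within $O(\varepsilon)$ of a polynomial.

All degrees are bounded independently of $N$ and $\varepsilon$.

**Proof.** Take $r>3/\eta$. Fact 1, applied to the fibres, gives $O(N)$ breakpoint functions of $s$. By Lemma 4, they are within $\varepsilon$ of polynomials on an interval of length $\varepsilon^{1/r}/(CN)$. We keep $0$ and $1$ exact and identify equal polynomials.

The pairwise differences of these polynomials have $O(N^2)$ complex roots. Shrink the interval by a factor $O(N^2)$ so that its distance from every root is a large multiple of its length. Every difference now has constant sign and varies by a factor of at most two.

Consider a gap in $[0,1]$ between consecutive polynomials, with minimum length $d$. Discard it if $d<8\varepsilon$. Otherwise place in it a graded mesh with $\varepsilon'=2\varepsilon/d$. Its cells are charts, and (1) and (2) hold.

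Every point of a cell is at least half as far from the true breakpoints as from the ends of the gap. Interpolation in $y$ therefore has error $O(\varepsilon)$. The values at the nodes are $O(N^2\varepsilon^{-1/r}\ln(1/\varepsilon))$ bounded functions of $s$ from a fixed definable family. One more application of Lemma 4 approximates all of them by polynomials, which gives (3). The three shrinkages cost $O(N^5\varepsilon^{-3/r}\ln(1/\varepsilon))$ in total. ∎

### D.3 A Normal Form for Hidden States

Since $\mathrm{Err}$ is nonincreasing in $\gamma$, we may assume $0\le\gamma<1$. Put

$$
\sigma=\frac{1-\gamma}2,\qquad J=\left\lceil\frac{D+1}{\sigma}\right\rceil .
$$

Fix a hierarchy of height $DJ$ and a $D$-layer network with admissible frequencies and exponents at most $\gamma$. Constants may depend on both, but not on $\Lambda$ or on the tiled input.

**Proposition 1.** For all large $\Lambda$ and $0\le\ell\le D$, there are an interval $I_\ell\subset[\Lambda,2\Lambda]$ of length at least $\Lambda^{1-\sigma}$ and functions $F_a^\ell$ on $(1,g_a]\times I_\ell$, one for each level-$\ell J$ letter, with the following properties.

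1. Each domain is partitioned into at most $\Lambda^\sigma$ charts, with $\min w\ge\Lambda^{-K_\ell}$ and $\max w\le C\min w$. On each chart, $F_a^\ell$ is a polynomial bounded by $C$. All degrees are at most $C$.
2. In every tiled input, if position $i$ lies in a level-$\ell J$ tile $(t,tg_a]$ with $\ln t\in I_\ell$, then
$$
\|x_i^\ell-F_a^\ell(i/t,\ln t)\|\le C\Lambda^{\ell-D-1}.
$$

**Proof.** For $\ell=0$, take $I_0=[\Lambda,2\Lambda]$ and constant functions. The inductive step uses a parameter $\eta>0$, which is chosen in Step 6. All exponents denoted by $K$ will be independent of $\eta$.

Assume the claim for $\ell$. Fix a head and a query $i$ in a level-$(\ell+1)J$ tile $(t,tg_a]$. Write $\rho=i/t$, $s=\ln t$ and $\lambda=\lambda(i)=O(\Lambda^\gamma)$. Restrict $s$ to the middle third of $I_\ell$.

**1. Replacing sums by integrals.** The keys whose level-$\ell J$ tiles have logarithmic starting points outside $I_\ell$ receive total attention at most $\exp(C\Lambda^\gamma-\Lambda^{1-\sigma}/3)$. This is smaller than every power of $\Lambda$, because $1-\sigma>\gamma$. Discard these keys. Replacing the remaining states by $F^\ell$ changes the output by $O(\Lambda^{\gamma+\ell-D-1})$.

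Let $\mathbb G$ be the closure of $\{R_m:m\in\mathbb Z\}$, with Haar probability measure $dR$. For bounded $q,k$, truncate the exponential series of $e^{\lambda q^{\mathsf T}R_mk}$ at degree $\lfloor\Lambda\rfloor$. The error is at most $e^{-\Lambda}$. The truncation is a trigonometric polynomial in $m$, with frequencies $\kappa\cdot\theta$ for $\|\kappa\|_1\le\Lambda$ and absolute coefficient sum $e^{o(\Lambda)}$. By admissibility, its average over any $\lfloor e^{\Lambda/2}\rfloor$ consecutive integers is within $e^{-\Lambda/2+o(\Lambda)}$ of its Haar average.

Split the remaining keys, whose positions exceed $e^\Lambda$, into blocks of this length. Only $\Lambda^{O(1)}$ blocks are incomplete or meet a chart boundary. On each other block, $F^\ell$ varies by at most $\Lambda^{O(1)}e^{-\Lambda/2}$. The softmax denominator is at least $te^{-o(\Lambda)}$. We may therefore replace both sums by integrals over position and $\mathbb G$, changing the output by $O(e^{-\Lambda/3})$.

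**2. Removing the dependence on the past.** Hold $q$ and $\lambda$ fixed. For $\psi\in\{1,u\}$ and a level-$\ell J$ letter $b$, put

$$
G_b[\psi](s')=\int_1^{g_b}\!\int_{\mathbb G}e^{\lambda q^{\mathsf T}Rk}\,\psi\;dR\,d\rho',
$$

where $k$ and $u$ are read from $F_b^\ell(\rho',s')$. A complete $b$-tile starting at $e^{s'}$ contributes $e^{s'-s}G_b[\psi](s')$ to the integral divided by $t$.

Write $G_b$ as a sum of integrals in the chart coordinates. By Markov's polynomial inequality, the $j$-th derivatives in $s'$ of $k$ and $u$ are $O(|I_\ell|^{-j})$, and those of $w$ are $O(|I_\ell|^{-j}w)$. Since $(1+\lambda)/|I_\ell|=O(\Lambda^{-\sigma})$, we obtain

$$
\|\partial^jG_b[\psi](s')\|\le C\Lambda^{-\sigma j}\,G_b[1](s'),\qquad 0\le j\le J. \tag{3}
$$

In particular, $G_b[1](s')\le e^{C\Lambda^{-\sigma}|s'-s|}G_b[1](s)$.

Let $W=\sum_bG_b[1](s)$, and expand $G_b[\psi]$ about $s$ to order $J-1$. There are boundedly many tiles per unit of $s'$, so the remainders, weighted by $e^{s'-s}$, sum to $O(\Lambda^{-\sigma J}W)$. Extending the Taylor polynomials to the discarded tiles costs less than this. By Lemma 2, the tiles before $t$ contribute

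$$
\sum_b\sum_{j<J}\frac{c_{b,j}}{j!}\,\partial^jG_b[\psi](s)+O(\Lambda^{-D-1}W). \tag{4}
$$

Let $S[\psi]$ be the main term of (4) plus the contribution of $(t,i]$. Both parts, as well as $q$ and $\lambda$, are determined by $(a,\rho,s)$. By (3) and $c_{b,0}>0$, we have $S[1]\asymp W$ and $S[u]=O(W)$. Hence

$$
\Psi=\Phi_\ell\big(F^\ell,(S^{(h)}[u]/S^{(h)}[1])_h\big)
$$

is a bounded function of $(a,\rho,s)$, and $\|x_i^{\ell+1}-\Psi\|=O(\Lambda^{\ell-D})$. It remains to put $\Psi$ in the form required by (1).

**3. Normalization and continuity.** The charts of the sub-tiles of $a$, dilated in $\rho$ and translated in $s$, partition the domain of $\Psi$. Call them query charts. On a query chart, $S[\psi]$ is a sum of $O(1)$ integrals per key chart, each of the form

$$
\int\!\!\int_{\mathbb G}Q\,e^{\lambda\varphi}\,dR\,dy',
\qquad y'\in(0,1]\ \text{ or }\ y'\in(0,y]. \tag{5}
$$

Here $Q$ is a polynomial in $(y,y',s,R,\lambda)$ and $\varphi$ is a polynomial in $(y,y',s,R)$. Both have bounded degree and are $O(1)$.

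For each complete key chart $e$ at time $s$, let $m_e(y,s)$ be the supremum of its phase $\varphi$ over $(y',R)$. Put $m=\max_em_e$. The keys in $(t,i]$ have $s'=s+O(1)$, so $\lambda\varphi\le\lambda m+O(1)$ in every term (5).

The group $\mathbb G$ is a finite union of translates of a torus. Integrate over a ball of radius $1/\Lambda$ around a maximizer, and use the lower bound on widths. This gives

$$
e^{-\lambda m}S[1]\ge\Lambda^{-K'} \tag{6}
$$

for a fixed $K'$. Differentiating (5) in $y$, including the moving endpoint, gives at most $\Lambda^{O(J)}e^{\lambda m}$. By (6), $\Psi$ is $\Lambda^{K''}$-Lipschitz in $y$ on each query chart, for a fixed $K''$.

**4. Restoring the polynomial form.** Put $\varepsilon=\Lambda^{-K}$ with $K=K'+K''+D+3$. We perform the following operations simultaneously for all heads and query charts. Before each one, we rescale the current $s$-interval to $[0,1]$ and divide the functions by a constant bound. Step 6 ensures that every list has at most $\Lambda^\sigma$ members.

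- Apply Lemma 6 to the indicators of $m_e\ge m_{e'}$. An indicator that is within $O(\varepsilon)$ of a continuous function on a connected set is constant there. Thus $m$ equals a single $m_e$ on each new chart.
- The integrands of (5), multiplied by $e^{-\lambda m}$, now belong to a fixed bounded definable family. Indeed, the polynomial coefficients and the rescaling of $s$ are parameters, (1) is definable, and $\mathbb G$ is parametrized by sines and cosines on finitely many cubes. Apply Lemma 5, and then apply Lemma 6 to the summands. Adding polynomials does not increase their degree, so $e^{-\lambda m}S[\psi]$ is within $\Lambda\varepsilon$ of a polynomial on each new chart.
- By (6), the quotient of these polynomials is bounded and lies within $O(\Lambda^{K'+1}\varepsilon)$ of $S[u]/S[1]$. Apply Lemma 6 to this quotient.
- Pass through the maps that compose $\Phi_\ell$. For a ReLU, apply Lemma 6. For a smooth map, divide both chart coordinates into $\lceil\varepsilon^{-\eta}\rceil$ equal parts, keep one $s$-interval, and use Taylor polynomials of degree greater than $1/\eta$.

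On every resulting chart, $\Psi$ is within $O(\Lambda^{-D-1})$ of a polynomial of bounded degree. These charts cover all but a fraction $\Lambda\varepsilon$ of each fibre of each query chart.

**5. Closing the gaps.** Within each query chart, slide the new charts together in their original order, each carrying its polynomial. The missing width is a polynomial in $s$. Add it to the chart that is widest at the midpoint of the $s$-interval. That chart has relative width at least $1/(C\Lambda^\sigma)$ throughout, so its width still varies by a bounded factor.

Every point moves by at most $\Lambda\varepsilon$ in the coordinate $y$. By Step 3, the additional error is at most $\Lambda^{K''+1}\varepsilon\le\Lambda^{-D-1}$. This defines $F^{\ell+1}$. Each operation reduced widths by a factor no smaller than $\varepsilon^2/C$, so they are at least $\Lambda^{-K_{\ell+1}}$, with $K_{\ell+1}$ independent of $\eta$.

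**6. Choosing $\eta$.** Let $N$ bound the number of charts, the sizes of the lists, and $\Lambda/|I|$. Initially $N=O(1)$. Each operation replaces $N$ by at most $C(N\varepsilon^{-\eta})^{C_0}$, where $C_0$ is absolute. The total number of operations and all exponents $K$ are independent of $\eta$. Hence $N\le C\Lambda^{C_1\eta}$ throughout, with $C_1$ independent of $\eta$. Choosing $\eta<\sigma/C_1$ completes the proof. ∎

### D.4 Proof of Theorem 1

**1. The lower bound.** By Lemma 3, choose a hierarchy of height $DJ$ and $t_0<1/g$ with $\Delta(t_0)\ne0$. These choices depend only on $p$, $D$ and $\gamma$.

Fix any network in the class. For large $\Lambda$, choose an integer $n$ with $\ln n$ in the middle third of $I_D$. Tile $(0,\infty)$ by the top-level $A$-tiles $(nt_0g^j,nt_0g^{j+1}]$, $j\in\mathbb Z$. Form a second input by relabelling the tile $j=0$ as $B$.

Position $n$ has the same top-level letter and coordinates in both inputs. By Proposition 1, the two outputs differ by $O(1/\Lambda)$.

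After rescaling by $n$, both inputs are fixed functions that are locally constant almost everywhere. By dominated convergence, the difference of their targets tends to $\Delta(t_0)$. Therefore

$$
\mathrm{Err}(p;D,\gamma)\ge|\Delta(t_0)|/2>0 .
$$

**2. Polynomials in $\ln x$.** Let $\mathcal Hf(x)=x^{-1}\int_0^xf$, and extend the tokens to the step function $v_{\lceil x\rceil}$. Its iterates under $\mathcal H$ take values in $[0,1]$ and are $1$-Lipschitz in $\ln x$. By induction on $\ell$, the $\ell$-fold prefix mean at position $i$ differs from $\mathcal H^\ell v(i)$ by $o(1)$ as $i\to\infty$, uniformly in the input. Moreover,

$$
\mathcal H^\ell v(n)=T_n\!\left[\frac{\ln^{\ell-1}(1/x)}{(\ell-1)!}\right].
$$

A linear readout of the first $D$ iterates proves the claim. ∎

### D.5 Proof of Theorem 2

Write $\Lambda_i=\ln(1+i)$. Put $p_0=1$ and $p_k(x)=\ln^kx+k\ln^{k-1}x$ for $k\ge1$. We first fix $k\ge1$ and construct heads that recover $T_n[p_k]$. Only the first layer uses a rotation.

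**1. A feature of position.** Use one rotary pair with frequency $\theta=2\pi\sqrt2$, which is admissible. The query is $(2,0)$. The key is $(1,0)$ at the start token and zero elsewhere, and the value is the indicator of the start token. Subtracting $1/2$ from the output gives $y_1=1/2$ and

$$
y_j=\operatorname{Sigmoid}\big(2\Lambda_j\cos((j-1)\theta)-\ln(j-1)\big)-\tfrac12,\qquad j\ge2 .
$$

**2. A slow clock.** In the second layer use query $1$, key $-y_j^{2k}$ and value $y_j^2$. The output is

$$
\kappa_i=\frac{\sum_{j\le i}y_j^2e^{-\Lambda_iy_j^{2k}}}{\sum_{j\le i}e^{-\Lambda_iy_j^{2k}}}>0 .
$$

Let $f(\lambda)$ be the mean of $y^2$ under the density proportional to $e^{-\lambda y^{2k}}/(\frac14-y^2)$ on $[-\frac14,\frac14]$. Rescaling $y$ by $\lambda^{-1/(2k)}$ gives constants $c_0,c_1>0$ with

$$
f(\lambda)\sim c_0\lambda^{-1/k},\qquad
f'(\lambda)=-\operatorname{Cov}(y^2,y^{2k})\sim-c_1\lambda^{-1-1/k}. \tag{7}
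$$

We claim that

$$
\kappa_i=f(\Lambda_i)+o(\Lambda_i^{-1-1/k}). \tag{8}
$$

Discard the keys $j\le\sqrt i$ and split the rest into blocks of length $\lfloor i^{1/4}\rfloor$. Within a block, $\Lambda_j$ and $\ln(j-1)$ vary by $O(i^{-1/4})$. The phases have discrepancy $O(i^{-1/4}\ln i)$, because $\sqrt2$ has bounded partial quotients. The summands are $\Lambda_i^{O(1)}$-Lipschitz in these quantities. Each block average therefore equals the average over a uniform phase $\varphi$, up to $O(i^{-c})$ for some $c>0$. Phases with $|y|>1/4$ also contribute $O(i^{-c})$.

For $|y|\le1/4$, we have

$$
\cos\varphi=\frac{\ln(j-1)+\operatorname{Sigmoid}^{-1}(\frac12+y)}{2\Lambda_j}=\frac12+O(1/\Lambda_i).
$$

The density of $y$ there is

$$
\frac{1}{2\pi\Lambda_j|\sin\varphi|\,(\frac14-y^2)}
=\frac{d_j}{\frac14-y^2}\big(1+O(|y|/\Lambda_i)\big),
$$

where $d_j\asymp1/\Lambda_i$ does not depend on $y$. Summing over blocks and rescaling as in (7) yields

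$$
\kappa_i=f(\Lambda_i)\big(1+O(\Lambda_i^{-1-1/(2k)})\big),
$$

which proves (8).

**3. Extracting a moment.** At query position $n$, put

$$
\delta=\Lambda_n^{-1/k},\qquad
Y_j=\frac{\Lambda_n^{1+1/k}}{c_1}(\kappa_n-\kappa_j),\qquad
G_n(t)=\frac{\sum_{j\le n}e^{tY_j}v_j}{\sum_{j\le n}e^{tY_j}} .
$$

By (7) and (8), the following hold as $n\to\infty$:

- $Y_j-\ln(j/n)\to0$ uniformly when $j/n$ is bounded away from zero.
- $-C(1+\ln(n/j))\le Y_j\le1$ for $j\ge\sqrt n$.
- $-C\Lambda_n^2\le Y_j\le0$ for $j<\sqrt n$, since every $\kappa_j$ is positive and $\kappa_j\sim c_0\Lambda_j^{-1/k}$.

Consequently, for $0\le r\le k$ and $0\le t\le k\delta$,

$$
\frac1n\sum_{j\le n}Y_j^re^{tY_j}v_j=T_n[\ln^rx]+o(1),
$$

uniformly in the input. The same holds with every $v_j$ replaced by one. The derivative $G_n^{(k)}(t)$ is a fixed rational function of these moments, whose denominator tends to one. Since $\int_0^1x^t\,dx=1/(1+t)$, it follows that

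$$
G_n^{(k)}(t)=\frac{d^k}{d\xi^k}\Big|_{\xi=0}T_n[(1+\xi)x^\xi]+o(1)=T_n[p_k]+o(1).
$$

In the third layer, use heads $h=0,\dots,k$ with query $h/c_1$, key $-\kappa_j$ and value $v_j$. Head $h$ outputs $G_n(h\delta)$. By the mean value theorem for finite differences,

$$
z_n:=\sum_{h=0}^k(-1)^{k-h}\binom khG_n(h\delta)=\frac{T_n[p_k]+o(1)}{\Lambda_n}.
$$

**4. Amplification.** In the fourth layer use query $1+z_n$, with the indicator of the start token as both key and value. Uniformly in the input, the output is

$$
\operatorname{Sigmoid}\big(\Lambda_n(1+z_n)-\ln(n-1)\big)=\operatorname{Sigmoid}\big(T_n[p_k]\big)+o(1).
$$

**5. General profiles.** The functions $p_k$ span the polynomials in $\ln x$. These are dense in $L^2(0,1)$ by completeness of the Laguerre polynomials, and hence dense in $L^1(0,1)$. Given $\varepsilon>0$, choose a finite sum $\tilde p=\sum_ka_kp_k$ with $\|p-\tilde p\|_1\le\varepsilon/2$. Then $|T_n[p]-T_n[\tilde p]|\le\varepsilon/2$ for every input.

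Run Steps 2–4 in parallel for the required values of $k$, sharing the first layer, and compute $T_n[p_0]$ with a uniform head. Since $|T_n[p_k]|\le\|p_k\|_1$, a polynomial readout can invert each sigmoid to any prescribed accuracy. Choosing the total readout error to be at most $\varepsilon/2$ gives a four-layer network with error at most $\varepsilon$. ∎
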